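# Sharp Particle Complexity of Sequential Monte Carlo Estimators When Particles Cross Between Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite sample bounds for sequential Monte Carlo (SMC) on multimodal targets are often proved for mutation kernels that may not leave a mode. We determine how many more particles can be needed when this restriction is lifted. Suppose there are $p$ modes, the kernels mix within each mode, and the mode weights have persistence at least $\gamma$. Up to polynomial factors, the restricted algorithm needs at most $1/\gamma$ particles. We show that for fixed $\gamma<1$ the worst case for the unrestricted algorithm is
$$\exp\Big\{(1+o(1))\,\frac{p\log^2(1/\gamma)}{2\log p}\Big\}.$$
The upper bound holds on general state spaces and requires no lower bound on the mode weights. It rests on a quantity that cannot increase under reversible dynamics: the expected maximum of a function over a suitable random set of modes. A tempered spin system with single-site updates attains the bound, including its constant.

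## 1. Introduction

Sequential Monte Carlo (SMC) samplers estimate expectations under a distribution $\pi$ by carrying a population of particles along a sequence $\mu_0,\dots,\mu_V=\pi$ [4]. At each step the particles are resampled and then moved by a Markov kernel. These samplers are popular when $\pi$ is multimodal, because resampling can correct the relative weights of modes that the kernels rarely connect.

Much of the finite sample theory for this setting assumes that the kernels never move a particle from one mode to another. Under that assumption, Schweizer [16] bounds the error in terms of the probability that a mode gains along the sequence. Mathews and Schmidler [12] bound it in terms of the smallest mode weight $\mu^\star$, and offer the restricted algorithm as a model for the one used in practice, which does not know the modes. They then restate their bound through the persistence $\gamma$ of Woodard, Schmidler and Huber [17]. In doing so they exclude very light modes, on the ground that such modes barely affect expectations.

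Less is known when particles can cross. The bounds of Lee and Santana-Gijzen [9] are polynomial in the inverse of the smallest weight, and their Remark 2 asks for bounds that depend on the variation of the weights instead. Paulin, Jasra and Thiery [15] bound the asymptotic variance under a metastable approximation of the kernels. Their bound multiplies the largest growth factor of a mode over all steps, and with $p$ modes persistence controls this product only by $\gamma^{-p}$. Han, Iyer and Slepčev [7] assume a bound on the summed variation of the log weights, in a model where every crossing is a fresh draw from the whole distribution. They also treat Langevin dynamics in a double well.

In this paper we ask how far the restricted model can be from the algorithm it stands for. For a single reversible chain, lifting a restriction can only increase the spectral gap. For SMC, lifting it has a cost, which we identify. Write $a=\log(1/\gamma)$ and assume $a\ge p^{-\kappa}$ for a fixed $\kappa<1/2$. After removing polynomial factors, the logarithm of the worst-case number of particles lies between
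$$(1-o(1))\,\frac{pa^2}{a+2\log(pa^2)}\qquad\text{and}\qquad(1+o(1))\,\frac{pa^2}{\max\{a,\,2\log(pa^2)\}}.\tag{1}$$
The two sides agree asymptotically unless $a$ is of order $\log p$, where they differ by a factor of at most two. For fixed persistence, the number of particles is therefore always subexponential in the number of modes, however light the modes are. To our knowledge, no bound better than $\gamma^{-p}$ was available in terms of $p$ and $\gamma$.

Several of our tools are familiar. The martingale decomposition of the error is standard [3]. We truncate importance weights, as Chatterjee and Diaconis [1] do for importance sampling; see [6] for an analysis of SMC that also avoids the variance of the normalizing constant estimate. The lower bound uses time reversal as in [14], and adapts countercurrent heat exchange [5, 13]. The main new ingredient is Lemma 1. Its symmetric case is a classical fact about majorization [11], but we use it with deliberately asymmetric parameters.

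Section 2 fixes notation and Section 3 describes the argument. Section 4 states and proves the upper bound. Section 5 expresses it through persistence and constructs the matching example. Section 6 compares the restricted and unrestricted algorithms, and Section 7 concludes.

## 2. Problem Setup

Let $\mu_0,\dots,\mu_V=\pi$ have positive densities $q_v/z_v$ with respect to a measure $\rho$ on $\mathcal X$. Let $A_1,\dots,A_p$ be a partition of $\mathcal X$ into sets of positive measure, which we call modes. We write $\mu(f)=\int f\,d\mu$ and $g_v=d\mu_v/d\mu_{v-1}$.

### 2.1 Sequential Monte Carlo

Let $K_v$ be a $\mu_v$-invariant Markov kernel and put $P_v=K_v^t$. The algorithm is as follows.

1. Draw $X_0^1,\dots,X_0^N$ independently from $\mu_0$.
2. For $v=1,\dots,V$, and independently for each $i$:
   - (a) set $\tilde X_v^i=X_{v-1}^k$ with probability proportional to $q_v(X_{v-1}^k)/q_{v-1}(X_{v-1}^k)$;
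   - (b) draw $X_v^i\sim P_v(\tilde X_v^i,\cdot)$.

This algorithm makes no use of the partition. The *restricted* algorithm of [12] replaces $K_v$ on each $A_j$ by the kernel $K_{v|A_j}$, which rejects every move out of $A_j$.

**Assumption 1.** $g_v\le M$ for $v=1,\dots,V$.

The constant $M$ is written $ZW$ in [12].

### 2.2 Local Mixing

**Assumption 2.** Each $K_v$ is $\mu_v$-reversible and positive semidefinite on $L^2(\mu_v)$. Each $K_{v|A_j}$ has spectral gap at least $\lambda\in(0,1]$.

Lazy reversible kernels and random scan Gibbs samplers are positive semidefinite. Nothing is assumed about the rate of moves between modes.

### 2.3 Growth of the Mode Weights

Put $m_v(j)=\mu_v(A_j)$. We identify vectors in $\mathbb R^p$ with functions that are constant on each mode, and let $\Pi_v$ be the orthogonal projection of $L^2(\mu_v)$ onto these functions. The *growth* of mode $j$ is
$$a_j=\sum_{v=1}^V\Big(\log\frac{m_v(j)}{m_{v-1}(j)}\Big)_+ .$$
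The persistence used in [12, 17] is $\min_je^{-a_j}$.

### 2.4 Weighted Empirical Measures

Let $\mathcal F_v$ be generated by the particles up to step $v$, and define
$$\eta_v=\frac1N\sum_{i=1}^N\delta_{X_v^i},\qquad \hat Z_v=\prod_{k=1}^v\eta_{k-1}(g_k),\qquad \nu_v=\hat Z_v\eta_v .$$
Given $\mathcal F_{v-1}$, the variable $\hat Z_v$ is fixed and the particles $X_v^i$ are i.i.d. with law $f\mapsto\eta_{v-1}(g_vP_vf)/\eta_{v-1}(g_v)$. Hence
$$\mathbb E[\nu_v(f)\mid\mathcal F_{v-1}]=\nu_{v-1}(g_vP_vf),\qquad \mathbb E\,\nu_v(f)=\mu_v(f).\tag{2}$$

## 3. Approach

By (2), the importance of a particle at step $v$ for the final estimate is $g_{v+1}P_{v+1}\cdots g_VP_V1$. Roughly $L$ particles suffice if this function can be truncated at level $L$ with little loss. Without crossing, it is about $m_V(j)/m_v(j)\le1/\gamma$ on $A_j$. With crossing, one line of descent can profit from the growth of many modes in turn.

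We bound the truncation loss by duality. Regard mode $j$ as a body with heat capacity $m_v(j)$ and temperature $u(j)\in[0,1]$. Mutation conducts heat between bodies. A body keeps its temperature when its capacity changes, so growth creates heat. The loss is at most the heat that can be produced in this way from a total input of $1/L$.

To follow the heat from light bodies to heavy ones, we select body $j$ with probability about $s\,m_v(j)$ and record the highest temperature among those selected. Conduction cannot increase the expected record, and this remains true for a whole interval of selection probabilities. We use that freedom to absorb future growth. The growth that cannot be absorbed has a cost $C(s)$, and a fraction of about $e^{-C(s)}$ of the temperature is lost in passing scale $1/s$.

Finally, $\int C(s)\,ds/s=\frac12\sum_ja_j^2\le pa^2/2$. The heat must pass about $\log L$ scales, so it survives only if $C$ is typically at least $\log\log L$. This suggests $\log L\cdot\log\log L\le pa^2/2$, which leads to (1).

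## 4. Results

Our upper bound is the following theorem. Sections 4.1 and 4.2 contain the supporting lemmas.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $|f|\le1$ and $\epsilon\in(0,\frac12)$. Let $D_1\ge\sum_ja_j$, $D_2\ge\sum_ja_j^2$ and $R=D_1+2$. Let $k$ be a positive integer with*
$$k\exp\Big\{-1-\frac R{R-1}\cdot\frac{D_2}{2k\log R}\Big\}\ \ge\ \log\frac{3000}\epsilon,\tag{3}$$
*and put $L=\min\{e^{D_1},\,6000R^k/\epsilon\}$. Choose*

1. $N\ge N_0:=2^{14}\,VML/\epsilon^2$,
2. $t\ge2^{21}(VN_0)^{5/2}/\lambda$.

*Then $|\eta_V(f)-\pi(f)|\le\epsilon$ with probability at least $3/4$.*

Neither requirement involves the smallest mode weight or the global mixing of the kernels.

### 4.1 Results Over the Space of Modes

Let $m$ be a positive vector and write $m(u)=\sum_jm_ju_j$. An *$m$-reversible generator* is a matrix $G$ with nonnegative off-diagonal entries, zero row sums, and $m_iG_{ij}=m_jG_{ji}$. For $\xi,u\in[0,1]^p$ define
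$$F(\xi,u)=\mathbb E\max_{j\in\mathcal S}u_j ,$$
where $\mathcal S$ contains each $j$ independently with probability $\xi_j$, and the maximum over the empty set is zero. The function $F$ is affine and nondecreasing in each $\xi_j$.

**Lemma 1.** *Suppose that for some $s>0$ and every $j$,*
$$\frac{sm_j}{1+sm_j}\le\xi_j\le sm_j .\tag{4}$$
*Then $\tau\mapsto F(\xi,e^{\tau G}u)$ is nonincreasing on $[0,\infty)$ for every $m$-reversible generator $G$. Moreover, $F(\xi,u')-F(\xi,u)\le s\,m(u'-u)$ whenever $u'\ge u$.*

*Proof.* For an ordering $j_1,\dots,j_p$ of the modes, the expected value of $u$ at the first element of $\mathcal S$ is $m(wu)$, where
$$w_{j_i}=\frac{\xi_{j_i}}{m_{j_i}}\prod_{l<i}(1-\xi_{j_l}).$$
Thus $F(\xi,u)$ is the maximum of $m(wu)$ over all orderings. The maximum is attained by any ordering along which $u$ is nonincreasing. By (4),
$$(1-\xi_{j_i})\frac{\xi_{j_{i+1}}}{m_{j_{i+1}}}\le s(1-\xi_{j_i})\le\frac{\xi_{j_i}}{m_{j_i}},$$
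so $w$ is nonincreasing along its ordering.

Let $u^\tau=e^{\tau G}u$. The function $F(\xi,u^\tau)$ is Lipschitz in $\tau$. At a point of differentiability $\tau>0$, choose an ordering that sorts $u^\tau$. The derivative is then
$$m(w\,Gu^\tau)=-\tfrac12\sum_{i\ne j}m_iG_{ij}(w_i-w_j)(u^\tau_i-u^\tau_j)\le0,$$
because $w$ and $u^\tau$ are ordered alike. The last claim follows from $F(\xi,u')-F(\xi,u)\le\sum_j\xi_j(u_j'-u_j)$. ∎

Now let $G_v$ be an $m_v$-reversible generator for each $v=1,\dots,V$.

**Definition 1.** A *heating sequence* consists of vectors satisfying
$$u_0=0,\qquad u_{v-1}\le\tilde u_v\le1,\qquad u_v=e^{G_v}\tilde u_v .$$
Its *input* is $I=\sum_vm_v(\tilde u_v-u_{v-1})$.

We interpolate step $v$ of a heating sequence in three phases.

- (a) With $u$ fixed, move each mass $m_j$ in turn monotonically from $m_{v-1}(j)$ to $m_v(j)$.
- (b) Replace $u_{v-1}$ by $\tilde u_v$.
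- (c) Run $e^{\tau G_v}\tilde u_v$ from $\tau=0$ to $\tau=1$.

At any moment, let $\alpha_j$ be the total increase of $\log m_j$ that is still to come, and put $\bar m_j=m_je^{\alpha_j}$. While $m_j$ grows, $\bar m_j$ is constant. While $m_j$ shrinks, $\alpha_j$ is constant. Define
$$\xi_j(s)=\min\Big\{sm_j,\ \frac{s\bar m_j}{1+s\bar m_j}\Big\}.$$
These probabilities satisfy (4) and increase with $s$. Write $F_s=F(\xi(s),u)$, and let $\bar F(s)$ be the supremum of $F_s$ over the whole interpolation.

While $m_j$ grows, $\xi_j(s)$ changes only when the first term of the minimum is the smaller one, that is, when $sm_j<1-e^{-\alpha_j}$. Accordingly we define
$$C(s)=\sum_j\int\mathbf 1\{sm_j<1-e^{-\alpha_j}\}\,\frac{s\,dm_j}{1-sm_j},$$
where the integral runs over the stretches on which $m_j$ grows.

**Lemma 2.** *We have $\int_0^\infty C(s)\,ds/s=\frac12\sum_ja_j^2$. Moreover, with $R=D_1+2$ and for every $s>0$,*
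$$\bar F(s)\le\Big(1-e^{-1-\frac R{R-1}C(s)}\Big)\bar F(Rs)+sI .$$

*Proof.* By Tonelli's theorem and the substitution $y=sm_j$,
$$\int_0^\infty C(s)\frac{ds}s=\sum_j\int\frac{dm_j}{m_j}\int_0^{1-e^{-\alpha_j}}\frac{dy}{1-y}=\sum_j\int\alpha_j\,d\log m_j .$$
During growth $d\alpha_j=-d\log m_j$, and $\alpha_j$ falls from $a_j$ to $0$. This proves the first claim.

For the second claim, Lemma 1 shows that $F_s$ does not increase in phase (c), and that its increases in phase (b) total at most $sI$. It also does not increase while a mass shrinks, since $\xi(s)$ then decreases.

It remains to consider the growth of $m_j$ while $\xi_j(s)=y:=sm_j$. In that case $s\bar m_j\ge y/(1-y)$, and so
$$\xi_j(Rs)\ge\frac{Ry}{1+(R-1)y},\qquad\text{which gives}\qquad\frac1{\xi_j(Rs)-y}\le\frac R{R-1}\cdot\frac1{1-y}+\frac1{(R-1)y}.$$
Let $\partial_jF$ be the derivative of $F$ in $\xi_j$ at $(\xi(s),u)$. Since $F$ is affine and nondecreasing in each coordinate of $\xi$, we have $F_{Rs}-F_s\ge(\xi_j(Rs)-y)\,\partial_jF$. Therefore
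$$dF_s=\partial_jF\,dy\le\big(\bar F(Rs)-F_s\big)\,d\Gamma,\qquad d\Gamma:=\frac R{R-1}\cdot\frac{dy}{1-y}+\frac{d\log m_j}{R-1}.$$
The total of $d\Gamma$ over all such stretches is at most $\Gamma^*:=1+\frac R{R-1}C(s)$.

The nonnegative quantity $\bar F(Rs)-F_s$ starts at $\bar F(Rs)$. By Grönwall's inequality it never falls below $e^{-\Gamma^*}\bar F(Rs)-sI$. This is the second claim. ∎

**Lemma 3.** *If $k$ satisfies (3), then every heating sequence satisfies*
$$m_V(u_V)\le\frac{e\,\epsilon}{3000}+2eR^kI .$$

*Proof.* By Lemma 2,
$$\int_1^R\sum_{i=0}^{k-1}C(sR^i)\,\frac{ds}s=\int_1^{R^k}C(s)\frac{ds}s\le\frac{D_2}2 .$$
Hence some $s\in[1,R]$ has $\sum_{i<k}C(sR^i)\le D_2/(2\log R)$. Apply Lemma 2 at $s,sR,\dots,sR^{k-1}$. Using $\bar F\le1$, $R\ge2$, and then Jensen's inequality and (3), we obtain
$$\bar F(s)\le\exp\Big\{-\sum_{i<k}e^{-1-\frac R{R-1}C(sR^i)}\Big\}+2R^kI\le\frac\epsilon{3000}+2R^kI .$$

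At the end of the interpolation $\bar m=m=m_V$, so $\xi_j(1)=m_j/(1+m_j)$. Keeping only the events $\mathcal S=\{j\}$ gives
$$\bar F(s)\ge F_1\ge m_V(u_V)\prod_j(1+m_j)^{-1}\ge m_V(u_V)/e .\qquad∎$$

### 4.2 From Modes to Particles

We first show that a long mutation step acts like a continuous-time chain on the modes. The last step of the proof is a self-adjoint form of Chernoff's approximation [2].

**Lemma 4.** *Suppose Assumption 2 holds, $\delta\in(0,1)$ and $t\ge1200/(\delta^5\lambda)$. Then there is an $m_v$-reversible generator $G_v$ such that $\|K_v^t-e^{G_v}\Pi_v\|\le\delta$ in the operator norm of $L^2(\mu_v)$.*

*Proof.* We drop the index $v$. Discarding moves between modes from the Dirichlet form gives
$$\langle h,(1-K)h\rangle\ge\lambda\|(1-\Pi)h\|^2 .$$
The spectrum of $K$ lies in $[0,1]$, where $x^{2n}(1-x)\le1/(2n)$. Hence $\|(1-\Pi)K^n\|\le(2n\lambda)^{-1/2}$, and the same bound holds for the adjoint. So $Q=\Pi K^n\Pi$ satisfies $\|K^n-Q\|\le\sqrt{2/(n\lambda)}$.

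Take $r=\lceil3/\delta\rceil\le4/\delta$ and $n=\lfloor t/r\rfloor\ge288/(\delta^4\lambda)$. Then
$$\|K^t-K^{rn}\|\le\sup_{x\in[0,1]}x^{rn}(1-x^r)\le\frac1n\le\frac\delta3,\qquad\|K^{rn}-Q^r\|\le r\sqrt{\frac2{n\lambda}}\le\frac\delta3 .$$
On $\mathbb R^p$, the operator $Q$ is an $m$-reversible stochastic matrix with spectrum in $[0,1]$. Put $G=r(Q-1)$. For $0\le z\le r$ we have
$$0\le e^{-z}-(1-z/r)^r\le z^2e^{-z}/r\le1/r .$$
This gives $\|Q^r-e^G\Pi\|\le\delta/3$. ∎

Given $m_v$-reversible stochastic matrices $\bar P_v$ and a level $L\ge1$, define positive vectors by
$$\psi_V=1,\qquad\varphi_v=\min\{L,\psi_v\},\qquad\psi_{v-1}=\bar P_{v-1}\Big(\frac{m_v}{m_{v-1}}\varphi_v\Big)\quad(v\ge2).\tag{5}$$
The *truncation loss* is $\mathrm{Loss}=\sum_{v=1}^Vm_v(\psi_v-\varphi_v)$.

**Lemma 5.** *If $\bar P_v=e^{G_v}$ for every $v$, then some heating sequence satisfies $m_V(u_V)=\mathrm{Loss}+LI$. In particular, $I\le1/L$ and $\mathrm{Loss}\le m_V(u_V)$.*

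*Proof.* Let $\tilde u_v=1$ on $\{\psi_v>L\}$ and $\tilde u_v=u_{v-1}$ elsewhere. Both $\psi_v-\varphi_v$ and $\tilde u_v-u_{v-1}$ vanish off this set, and on it $\varphi_v=L$. Hence
$$m_v(\psi_v\tilde u_v)=m_v(\psi_v-\varphi_v)+L\,m_v(\tilde u_v-u_{v-1})+m_v(\varphi_vu_{v-1}).$$
The last term is zero for $v=1$. For $v\ge2$ it equals $m_{v-1}(\psi_{v-1}\tilde u_{v-1})$, by reversibility and (5). Sum over $v$, and note that $m_V(\psi_V\tilde u_V)=m_V(u_V)\le1$. ∎

**Lemma 6.** *Suppose Assumption 1 holds, and let $N\ge N_0=2^{14}VML/\epsilon^2$. Run the algorithm with any $\mu_v$-invariant kernels $P_v$ such that*
$$\|P_v-\bar P_v\Pi_v\|\le\delta:=\frac{\epsilon}{512V\sqrt{ML}}=\frac1{4\sqrt{VN_0}} .$$
*If $\mathrm{Loss}\le\epsilon/512$ and $|f|\le1$, then $|\eta_V(f)-\pi(f)|\le\epsilon$ with probability at least $3/4$.*

*Proof.* Define
$$f_V=f,\qquad f_{v-1}=g_v\,\frac{\varphi_v}{\psi_v}\,\bar P_v\Pi_vf_v ,$$
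and let $h_v$ be the same functions for $f=1$. Since $\Pi_{v-1}g_v=m_v/m_{v-1}$, backward induction gives
$$\bar P_v\Pi_vh_v=\psi_v,\qquad h_{v-1}=g_v\varphi_v,\qquad|f_v|\le h_v\le ML,\qquad\mu_v(h_v)\le1 .$$
In particular $\mu_v(f_v^2)\le ML$. The defects $e_v^f=g_vP_vf_v-f_{v-1}$ therefore satisfy
$$\sum_{v=1}^V\mu_{v-1}(|e_v^f|)\le V\delta\sqrt{ML}+\mathrm{Loss}\le\epsilon/256.\tag{6}$$

Let $U_0=\eta_0(f_0)-\mu_0(f_0)$ and $U_v=\nu_v(f_v)-\nu_{v-1}(g_vP_vf_v)$. By (2) these are martingale differences, and
$$\nu_V(f)-\pi(f)=\sum_{v=0}^VU_v+\sum_{v=1}^V(\nu_{v-1}-\mu_{v-1})(e_v^f).\tag{7}$$
By (2), (6) and Markov's inequality, the second sum exceeds $\epsilon/4$ in absolute value with probability at most $1/32$.

For the first sum, put $Y_0=\mu_0(h_0)$ and $Y_v=\nu_{v-1}(g_vP_vh_v)$. Conditional independence of the particles gives, with $\mathcal F_{-1}$ trivial,
$$\mathbb E[U_v^2\mid\mathcal F_{v-1}]\le\frac{ML}N\,\hat Z_vY_v .$$
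Since $Y_v$ is $\mathcal F_{v-1}$-measurable and $\mathbb E\hat Z_v=1$,
$$\mathbb E\Big(\sum_vU_v\mathbf 1\{Y_v\le32\}\Big)^2\le\frac{32ML(V+1)}N\le\frac{\epsilon^2}{256}.$$
So this truncated sum exceeds $\epsilon/4$ in absolute value with probability at most $1/16$.

To remove the truncation, set $\bar h_V=1$ and $\bar h_{v-1}=g_vP_v\bar h_v+|e_v^1|$. Then $\bar h_v\ge h_v$ and $Y_v\le\nu_{v-1}(\bar h_{v-1})$. By (2) and (6), $\nu_v(\bar h_v)$ is a nonnegative supermartingale with initial mean at most $2$. Hence $\mathbb P(\max_vY_v>32)\le1/16$.

Apply (7) to both $f$ and $1$. Outside an event of probability $\frac1{16}+2(\frac1{32}+\frac1{16})=\frac14$, we have $|\nu_V(f)-\pi(f)|\le\epsilon/2$ and $|\hat Z_V-1|\le\epsilon/2$. The result follows from $\eta_V(f)=\nu_V(f)+(1-\hat Z_V)\eta_V(f)$. ∎

### 4.3 Proof of Theorem 1

Let $\delta$ be as in Lemma 6. Since $1200\cdot4^5<2^{21}$, Lemma 4 provides matrices $\bar P_v=e^{G_v}$ with $\|P_v-\bar P_v\Pi_v\|\le\delta$. By Lemma 6 it suffices to show that $\mathrm{Loss}\le\epsilon/512$.

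If $L=e^{D_1}$, then (5) gives
$$\psi_v\le\prod_{v'>v}\max_j\frac{m_{v'}(j)}{m_{v'-1}(j)}\le L,$$
so the loss is zero. If $L=6000R^k/\epsilon$, then Lemmas 5 and 3 give
$$\mathrm{Loss}\le\frac{e\,\epsilon}{3000}+\frac{2eR^k}L=\frac{2e\,\epsilon}{3000}<\frac\epsilon{512}.\qquad∎$$

## 5. Applications

In this section and the next we fix $\kappa\in(0,\frac12)$ and let $p\to\infty$. The number $a=\log(1/\gamma)$ may depend on $p$, subject to $a\ge p^{-\kappa}$. All $o(1)$ terms are uniform in the remaining parameters.

### 5.1 Sequences With Given Persistence

**Corollary 1.** *If the persistence is at least $\gamma$ and $\epsilon\ge1/p$, then Theorem 1 applies with*
$$\log L\le(1+o(1))\,\frac{pa^2}{\max\{a,\,2\log(pa^2)\}}.$$

*Proof.* Take $D_1=pa$ and $D_2=pa^2\ge p^{1-2\kappa}$. If $a\ge2\log D_2$, use $L\le e^{D_1}$.

Otherwise $a=O(\log p)$, so $R\to\infty$ and $\log R=O(\log p)$. Fix $\iota>0$ and take
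$$k=\Big\lceil\frac{(1+\iota)D_2}{2\log D_2\,\log R}\Big\rceil .$$
The left side of (3) is at least $D_2^{\iota/(1+\iota)-o(1)}$, and the right side is $O(\log p)$. Thus (3) holds for large $p$. Moreover,
$$\log L\le k\log R+O(\log p)=(1+\iota+o(1))\frac{D_2}{2\log D_2}.$$
Since $\iota$ was arbitrary, the result follows. ∎

The behavior changes near $a=p^{-1/2}$. If $a\le p^{-1/2}$, we may take $D_2=1$, and Theorem 1 gives $\log L=O(\log p\cdot\log(1/\epsilon))$. At $a=p^{-1/2}$, the product bound $\gamma^{-p}$ is still $e^{\sqrt p}$.

### 5.2 A Spin System Attaining the Bound

Put
$$\Lambda=\log(pa^2\log p),\qquad\theta=\frac{a^2}{a+2\Lambda},\qquad n=\lfloor a/\theta\rfloor=\lfloor1+2\Lambda/a\rfloor .$$
For large $p$ we have $\max\{1,2\lfloor1/a\rfloor\}\le n\le p/2$.

**Theorem 2.** *Let $p$ be large, let $y\ge3p(a+1)$ be an integer, and put $d=900p^4y$. There is a tempered sequence on $p$ copies of $\{0,1\}^d$, with $V=d$ and random scan Gibbs kernels, and there is a set $B$, such that:*

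1. *Assumptions 1 and 2 hold with $M=e$ and $\lambda=\gamma/(2d)$, and the persistence is at least $\gamma$.*
2. *$\pi(B)\ge(1-\gamma)/7$.*
3. *If $N\le e^{\theta p-2a}/p$ and $6d\log d\le t\le e^y$, then $\eta_V(B)\le\pi(B)/2$ with probability $1-o(1)$.*

**The distributions.** A state is a pair $(j,\sigma)$ with label $j\in\{0,\dots,p-2\}\cup\{*\}$ and $\sigma\in\{0,1\}^d$. The label determines the mode. Write $S=\sum_i\sigma_i$.

Let $\ell=30p^2y$, so that $d=30p^2\ell$ and $\ell^2/d=y$. Let $r^*=(p-2)(n+2)<p^2$, and define decreasing sequences
$$c_r=d/2+3\ell+5\ell(r^*-r)\quad(0\le r\le r^*),\qquad\tau_j=c_{j(n+2)}\quad(0\le j\le p-2).$$
Then $c_0+3\ell\le0.7d$. The dominating measure is
$$\rho(*,\sigma)=1,\qquad\rho(j,\sigma)=(1-e^{-\theta})e^{-\theta j}\times\begin{cases}1,&S\ge\tau_j,\\ \gamma,&S<\tau_j.\end{cases}$$
We take $q_v=e^{\beta_vS}$ with $\beta_v=v/d$. For every $\sigma$, the sum of $\rho$ over the labels lies in $[1,2]$.

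**The kernels.** For $1\le r\le r^*$, *gate* $r$ is the interval $[c_r+2\ell,\,c_r+3\ell]$ of values of $S$. The $n+2$ gates between $\tau_{k-1}$ and $\tau_k$ form *round* $k$, for $k=1,\dots,p-2$.

The first and last gates of each round are idle. The other gates of round $k$, in order of decreasing $S$, join label $k$ to the labels $k-n,\dots,k-1$ respectively. A gate is also idle if the label it names is negative.

With probability $1/2$, the kernel $K_v$ resamples a uniformly chosen spin from its conditional law under $\mu_v$. Otherwise it updates the label. If $S$ lies in a gate that joins the current label to another, the label is resampled from that pair with probabilities proportional to $\rho$. In all other cases the label update does nothing.

Finally, let $B$ be the set of states with label in $\{0,\dots,k_0\}$, where $k_0=\lfloor a/(3\theta)\rfloor$.

**The backward chain.** We study the chain that starts from $\pi(\cdot\mid B)$ and applies $P_V,P_{V-1},\dots,P_1$ in that order. Along it, $S$ tends to fall through the gates one after another. Its idealization is the *label chain*, which performs one label update at each of the gates $1,\dots,r^*$ in turn.

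The next lemma shows that each round hands almost all the probability on to lighter modes, as in a countercurrent exchanger.

**Lemma 7.** *Started from any label in $\{0,\dots,k_0\}$, the label chain ends in $\{p-1-n,\dots,p-2\}$ with probability $1-o(1)$.*

*Proof.* Say that label $k-i$ has *lag* $i$ in round $k$. During that round, for $1\le i\le n$,
$$b_i:=\frac{\rho(k-i,\sigma)}{\rho(k,\sigma)}=e^{-(a-\theta i)}\in[e^{-a},1].$$
Suppose the chain is at one of the two labels joined by the gate for lag $i$. With probability $b_i/(1+b_i)$ it leaves that gate at label $k-i$, and then has lag $i+1$ in the next round. Otherwise it proceeds at label $k$ to the gate for lag $i-1$. If it passes all the gates at label $k$, its next lag is $1$. A lag above $n$ stays above $n$.

Define
$$\Delta_0=1,\qquad\Delta_i=1+\Delta_{i-1}/b_i,\qquad H_i=\sum_{l=1}^{i-1}\Delta_l\quad(1\le i\le n+1),$$
and put $H_i=H_{n+1}$ for $i>n+1$. Let $E_i$ be the mean of $H$ at the next lag, starting from lag $i\le n$. With $E_0=0$, we have
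$$E_i=\frac{b_iH_{i+1}+E_{i-1}}{1+b_i}.$$
Induction gives $E_i=H_i+1$. Indeed, $E_{i-1}=H_i+1-\Delta_{i-1}$, also for $i=1$, and $b_iH_{i+1}=b_i(H_i+1)+\Delta_{i-1}$.

A chain started at label $0$ has lag $1$ in round $1$. A chain started at label $j\in\{1,\dots,k_0\}$ is untouched until round $j$, where it behaves as if it had lag $j$. By Markov's inequality, the lag after the last round exceeds $n$ with probability at most
$$\frac{H_{\max\{k_0,1\}}+p}{H_{n+1}}.\tag{8}$$

We bound the two terms. The function $x\mapsto(a-\theta x)_+$ is convex, so the trapezoid rule gives
$$\sum_{i=1}^n(a-\theta i)\ge\frac{a^2}{2\theta}-\frac a2=\Lambda .$$
Also,
$$H_{n+1}=\sum_{i=1}^n\sum_{l=0}^i\ \prod_{l<l'\le i}b_{l'}^{-1}.$$
At least $a^{-2}$ of these terms have $l\le\lfloor1/a\rfloor$ and $i\ge n-\lfloor1/a\rfloor$, and each such term is at least $e^{\Lambda-2}$. Hence $p/H_{n+1}\le e^2/\log p$.

If $k_0\le1$, the other term of (8) is zero. Otherwise, $b_l^{-1}\ge e^{a/3}$ for $l\le2k_0$, so $\Delta_{i+k_0}\ge e^{k_0a/3}\Delta_i$ for $i<k_0$. Since $k_0\ge a/(6\theta)$, we get
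$$H_{k_0}/H_{n+1}\le e^{-k_0a/3}\le e^{-\Lambda/9}\to0 .\qquad∎$$

Define
$$\mathcal R=\{(j,\sigma):p-1-n\le j\le p-2\}\ \cup\ \{(j,\sigma):S>d/2+\ell\}.$$
The next two lemmas are proved in the Appendix.

**Lemma 8.** *If $t\le e^y$, the backward chain ends in $\mathcal R$ with probability $1-o(1)$.*

**Lemma 9.** *If $t\ge6d\log d$, then $\mathbb E[1/\hat Z_V]\le2e^2$ for every $N$.*

*Proof of Theorem 2.* Since $1\le q_v/q_{v-1}\le e$, we have $g_v\le e$. Each $K_v$ is an average of conditional expectation operators, so it is reversible and positive semidefinite.

The single-site Gibbs sampler for a product measure has gap $1/d$. Multiplying the density by a factor in $[\gamma,1]$ multiplies the unnormalized Dirichlet form by at least $\gamma$, and does not increase the unnormalized variance; this is the argument of [8]. So we may take $\lambda=\gamma/(2d)$.

Put $\chi(\beta)=e^\beta/(1+e^\beta)$. Let $\omega_j(\beta)$ be the mean of $\rho(j,\sigma)$ when the spins are independent Bernoulli$(\chi(\beta))$ variables. Then $m_v(j)=\omega_j(\beta_v)/\sum_{j'}\omega_{j'}(\beta_v)$. Every $\omega_j$ is nondecreasing and varies by a factor of at most $1/\gamma$. Hence $a_j\le a$, which proves part 1.

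By Hoeffding's inequality, for large $p$,
$$\pi(B)\ge\tfrac12(1-e^{-2y})\big(1-e^{-\theta(k_0+1)}\big)\ge\tfrac12(1-e^{-2y})(1-\gamma^{1/3})\ge(1-\gamma)/7 .$$
This is part 2.

For part 3, the bound $\theta(n+1)\le2a$ and Hoeffding's inequality give
$$\mu_0(\mathcal R)\le e^{-\theta p+2a}+2e^{-2y}.$$
So the event $\mathcal E$ that no initial particle lies in $\mathcal R$ has probability $1-o(1)$.

Let $h=g_1P_1\cdots g_VP_V\mathbf 1_B$. By (2), reversibility and Lemma 8,
$$\mathbb E[\nu_V(B)\mathbf 1_{\mathcal E}]=\mathbb E[\eta_0(h)\mathbf 1_{\mathcal E}]\le\mu_0(h\mathbf 1_{\mathcal R^c})=\pi\big(\mathbf 1_B\,P_V\cdots P_1\mathbf 1_{\mathcal R^c}\big)=o(\pi(B)).$$
The Cauchy–Schwarz inequality and Lemma 9 now give
$$\mathbb E\big[\sqrt{\eta_V(B)}\,\mathbf 1_{\mathcal E}\big]\le\sqrt{\mathbb E[\nu_V(B)\mathbf 1_{\mathcal E}]\;\mathbb E[1/\hat Z_V]}=o\big(\sqrt{\pi(B)}\big).$$
Markov's inequality completes the proof. ∎

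## 6. Comparing Restricted and Unrestricted SMC

For the restricted algorithm, neither the number of modes nor their smallest weight matters. This is known under other mixing conditions [16]. We record it under ours, so that both algorithms are compared on the same class of problems.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and the persistence is at least $\gamma$. Then the restricted algorithm satisfies the conclusion of Theorem 1 whenever*
$$N\ge N_0=\frac{2^{14}VM}{\gamma\epsilon^2},\qquad t\ge\frac1\lambda\log\big(4\sqrt{VN_0}\big).$$

*Proof.* Each $K_{v|A_j}$ is a compression of $K_v$ plus a nonnegative multiplication operator, so it is positive semidefinite. The restricted mutation kernel is therefore within $e^{-\lambda t}$ of $\Pi_v$ in operator norm. In (5), take $\bar P_v$ to be the identity and $L=1/\gamma$. Then $\psi_v=m_V/m_v\le L$, so the loss is zero and Lemma 6 applies. ∎

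Let $L^\star(p,\gamma,\epsilon)$ be the infimum of the numbers $L\ge1$ with the following property. Requirements 1 and 2 of Theorem 1 imply its conclusion for the unrestricted algorithm, on every problem that satisfies Assumptions 1 and 2, has $p$ modes, and has persistence at least $\gamma$.

**Corollary 2.** *If $1/p\le\epsilon\le(1-\gamma)/15$, then $\log L^\star$ lies between the two quantities in (1). In particular,*
$$\log L^\star\sim\frac{pa^2}{2\log(pa^2)}\quad\text{if }a=o(\log p),\qquad\log L^\star\sim pa\quad\text{if }a/\log p\to\infty .$$

*Proof.* The upper bound is Corollary 1. For the lower bound, apply Theorem 2 with $y=\lceil3p(a+1)\rceil$, and suppose that
$$1\le L\le\frac{\epsilon^2e^{\theta p-2a}}{2^{15}e\,pd}.$$
For large $p$, the least integers $N$ and $t$ that meet requirements 1 and 2 lie in the ranges of part 3 of Theorem 2. With probability $1-o(1)$, the error for $f=\mathbf 1_B$ is then at least $(1-\gamma)/14>\epsilon$.

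The logarithm of the displayed bound on $L$ is $(1-o(1))\theta p$, and $\Lambda\sim\log(pa^2)$. This gives the lower bound in (1). ∎

Light modes thus play different roles in the two algorithms. The restricted algorithm can ignore them, so the lower bound on $\mu^\star$ in [12] is not needed for the algorithm analyzed there. For the unrestricted algorithm, that hypothesis cannot be dropped without paying the cost in (1). In Theorem 2, almost all of the expected contribution to $B$ comes from initial states that the particles never sample.

The same cost separates SMC from tempered MCMC. For fixed $\gamma$, the relaxation time bound of Lee and Shen [10] for parallel tempering is polynomial in $p$ and $V$.

## 7. Conclusion

We have determined the worst-case cost, in particles, of letting an SMC sampler cross between modes. For fixed persistence its logarithm is asymptotic to $p\log^2(1/\gamma)/(2\log p)$. More generally, Theorem 1 gives a bound of the kind requested in [9], for modes that form a fixed partition. Its leading term depends on the sum of the squared growths $a_j^2$, whereas product bounds depend on the sum of the $a_j$.

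Three limitations remain.

- The sharp constant concerns the number of particles only. Theorem 1 takes $t$ to be a power of $N_0$, which multiplies the exponent of the total work by $7/2$. We do not know whether a mutation length polynomial in $p$ suffices.
- The two bounds in (1) differ by a factor of up to two when $\gamma$ is a fixed negative power of $p$.
- The example is built for the purpose. It would be useful to know which statistical models exclude the ordered chains of crossings on which it relies.

## Appendix

*Proof of Lemma 8.* The backward chain makes $T=dt$ steps. Along it $\beta$ is nonincreasing, and $S$ changes by at most one per step. We first show that three events hold with high probability.

*(i) Initially $S\ge c_0+2\ell$.* Since $\rho$ is nondecreasing in $S$, the initial value of $S$ stochastically dominates a Binomial$(d,\chi(1))$ variable. Also $d\chi(1)>0.7d\ge c_0+3\ell$. By Hoeffding's inequality, (i) fails with probability at most $e^{-2y}$.

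*(ii) For each $r$, once $S$ has reached $c_r-2\ell$, it never returns to $c_r+2\ell$.* Fix $r$. Call a step *early* if $d\chi(\beta)\ge c_r$, and *late* otherwise. All early steps precede all late steps. Given (i), a failure of (ii) requires one of the following:

- a downward crossing of $[c_r-2\ell,\,c_r-\ell]$ by early steps;
- an upward crossing of $[c_r+\ell,\,c_r+2\ell]$ by late steps.

On these intervals, changing one spin does not change $\rho$. The ratio of the probabilities of a downward and an upward step is therefore $\exp\{\operatorname{logit}(S/d)-\beta\}$.

Since $\operatorname{logit}'\ge4$, this ratio is at most $e^{-4\ell/d}$ for early steps in the lower interval. So $e^{-4\ell S/d}$ is a supermartingale there. By optional stopping, the probability that such a crossing begins at a given time and is completed without leaving the interval is at most $e^{-4\ell^2/d}=e^{-4y}$. The upper interval is treated in the same way, using $e^{4\ell S/d}$. Thus the probability that (i) holds and (ii) fails is at most $2p^2Te^{-4y}$.

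*(iii) For no gate are the first $\ell$ steps taken from it all spin updates.* This fails with probability at most $p^22^{-\ell}$.

Let $\mathcal G$ be the intersection of these three events. Since $T\le900p^4ye^y$ and $y\ge3p$, we have $\mathbb P(\mathcal G)=1-o(1)$. Let $\mathcal G'$ be the event that $\mathcal G$ holds and the final value of $S$ is at most $d/2+\ell=c_{r^*}-2\ell$. On $\mathcal G\setminus\mathcal G'$ the chain ends in $\mathcal R$. On $\mathcal G'$ it passes all the gates in order, and updates the label at least once in each.

It remains to check that the dependence of the spin path on the label does not bias these updates. Let $\zeta_k$ and $\zeta_k'$ be the first times at which $S$ equals $\tau_{k-1}-7\ell$ and $\tau_k+3\ell$, respectively. These values are the upper ends of the second and last gates of round $k$. Let $\mathcal G_k$ be the event that:

- both times are finite;
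- $S<\tau_{k-1}-3\ell$ between them;
- between them, label updates occur in each of the $n$ middle gates of the round, in the order of the gates.

While $S\in[\tau_k+3\ell,\,\tau_{k-1}-3\ell]$, spin updates do not depend on the label. Given the past up to $\zeta_k$, we may therefore generate the spins and the update types first, until $S$ reaches an end of this interval or the chain stops. This determines $\mathcal G_k$, and the labels can be generated afterwards.

Repeated label updates in one gate have the same law as a single update. So, on $\mathcal G_k$, the label moves between $\zeta_k$ and $\zeta_k'$ according to round $k$ of the label chain.

On $\mathcal G'$ every $\mathcal G_k$ occurs. By (ii), the label is also constant outside the intervals $[\zeta_k,\zeta_k']$, since only idle gates are visited there. Conditioning round by round shows that, for any set of labels $J$,
$$\mathbb P(\mathcal G',\ \text{the final label lies in }J)\le\mathbb P(\text{the label chain ends in }J),$$
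where the two chains have the same initial label distribution. Lemma 7 completes the proof. ∎

*Proof of Lemma 9.* Let $\Xi(\beta)=d\log(1+e^\beta)$. Since $\rho$ is nondecreasing in $S$, a spin updated under $K_v$ becomes $1$ with probability at least $\chi(\beta_v)$, whatever the current state.

The sites to be updated are chosen independently of the state. Given any sequence of choices that includes every site, the final value of $S$ therefore dominates a Binomial$(d,\chi(\beta_v))$ variable. Some site is missed in $t$ steps with probability at most $de^{-t/(2d)}\le d^{-2}$. Since $e^{-1}\le e^{-S/d}\le1$, it follows that from every starting state
$$P_v\big(e^{-S/d}\big)\le(1+1/d)\exp\{\Xi(\beta_v-1/d)-\Xi(\beta_v)\}.$$
Under $\mu_0$, the variable $S$ dominates a Binomial$(d,1/2)$ variable. So the same bound, with $v=0$, holds for $\mu_0(e^{-S/d})$.

We have $\hat Z_V=(z_0/z_V)\prod_{v<d}\eta_v(e^{S/d})$. Jensen's inequality gives $1/\eta_v(e^{S/d})\le\eta_v(e^{-S/d})$, and the bounds on $\rho$ give $z_V/z_0\le2e^{\Xi(1)-\Xi(0)}$. Conditioning step by step and telescoping, we obtain
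$$\mathbb E[1/\hat Z_V]\le2e\cdot\exp\{\Xi(1)-\Xi(1-1/d)+\Xi(-1/d)-\Xi(0)\}\le2e^2,$$
because $0\le\Xi'\le d$. ∎
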